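# The Limits of Cost Models for A\*OMP: An Exact Threshold for Correlation Searches with Gaussian Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** A\* orthogonal matching pursuit (A\*OMP) explores a dictionary by asking which atoms correlate most with a residue. We determine exactly how many false atoms a search based on maximum-correlation queries has to examine, if it is also told the true coefficient of each atom it examines. We consider noise-free Gaussian measurements, independent identically distributed nonzero coefficients with finite second moment, proportional dimensions, and at most $\exp(K^{1/10})$ queries for sparsity $K$. At every point of the phase diagram, the critical fraction of false atoms is the value of an optimal stopping problem for Brownian motion. Below this fraction, every search misses a fixed share of the signal energy with probability tending to one. Above it, an explicit search finds the whole support. The lower bound applies to A\*OMP with any cost model and pruning rule based on the examined atoms, including optimal pruning. The matching search uses the side information and is not itself a variant of A\*OMP. We also deduce an explicit ceiling, under strong undersampling, on the phase transition of the multiplicative cost model with fixed parameters.

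**Keywords:** compressed sensing, A\* orthogonal matching pursuit, phase transitions, lower bounds, optimal stopping

## 1. Introduction

A\*OMP [1, 2] replaces the single support estimate of orthogonal matching pursuit (OMP) by a tree of estimates, which it explores in an order set by a cost model. In [1], Karahanoglu and Erdogan prove recovery guarantees under the assumption that pruning is optimal. They also report empirical phase transitions, and suggest that cost models adapted to the signal statistics could make the search faster and more accurate.

This paper asks how much any such design can achieve. A cost model can only rank atoms that have already appeared in the tree. We therefore count the false atoms that must appear before all the true ones have done so.

### 1.1. Compressed Sensing

We observe $y=\Phi x$, where $\Phi\in\mathbb R^{M\times N}$ has independent $\mathcal N(0,1)$ entries. Its columns $\phi_i$ are the *atoms*. The signal $x$ is independent of $\Phi$ and has a uniformly random support of size $K$. Atoms in the support are *true*, and the others are *false*. The nonzero coefficients are independent with a fixed law $\mu$ satisfying
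$$\mu(\{0\})=0,\qquad \mu_2=\int a^2\,\mu(da)<\infty .$$
This covers the three ensembles of [1]: Gaussian, uniform, and constant amplitude random sign (CARS).

We let $K\to\infty$ with $M/N\to\lambda\in(0,1)$ and $K/M\to\rho\in(0,1)$. The *energy* of a set of atoms is the sum of their squared coefficients. "With high probability" means with probability tending to one.

### 1.2. A\* Orthogonal Matching Pursuit

#### 1.2.1. Brief Overview

A\*OMP starts with the $I$ atoms most correlated with $y$, each forming a path of length one. An iteration removes the cheapest stored path of length less than $K_{\max}\le M$. It forms $B$ children of this path, using the $B$ atoms most correlated with its projection residue $r$. Pruning then leaves at most $P$ paths. The algorithm ends when a residue is small enough or no path can be expanded.

An atom is *examined* if it has been used in an initial path or a child, even one that was pruned at once. The multiplicative (Mul) cost of a path of length $l$ is $\alpha^{K_{\max}-l}\|r\|$, with $0<\alpha<1$. The adaptive-multiplicative (AMul) cost also takes the most recent decay of the residue into account.

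#### 1.2.2. Correlation Searches

We work in a more generous model. Initially, all atoms are undisclosed. A *probe* consists of a unit vector $u$ and a level $b\ge0$. If the maximum of $|\langle\phi_i,u\rangle|$ over the undisclosed atoms is at least $b$, the maximizers are *disclosed*: the search receives their columns $\phi_i$ and their true coefficients $x_i$. Otherwise, the answer is empty.

A *correlation search* chooses its probes, and when to halt, as measurable functions of $y$, the earlier answers and private randomness. It may know $M,N,K,\mu$ and use unlimited computation. On every input it makes at most $\exp(K^{1/10})$ probes. Indices are not reported. Since the support is uniformly random, a search that needs indices can draw them itself.

An A\*OMP iteration takes at most $B$ probes. Put $u=r/\|r\|$, and let $b$ be the $B$th largest absolute correlation among the disclosed atoms, or zero if there are fewer than $B$. Repeat, updating $b$, until the answer is empty or $B$ probes have been made. Ties between atoms outside the path have probability zero, so the disclosed atoms are exactly the examined ones.

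#### 1.2.3. Relations to Earlier Work

The restricted isometry analysis of [1] was developed alongside that of multipath matching pursuit [3], for which a sharp condition was later found [4]. Sufficient conditions are also known for OMP with extra iterations [5, 6], and for greedy algorithms with Gaussian matrices [7, 8]. None of these bounds the work of an arbitrary search on typical instances.

The closest lower bounds known to us concern other models. Celentano, Montanari and Wu [9] give sharp limits for first order methods. Such methods see all correlations, but make a fixed number of matrix-vector products, whereas the number of A\*OMP iterations grows with $K$. Hashemi, Vikalo and de Veciana [10] give lower bounds for OMP restricted to randomly sampled candidates.

Several of our ideas have earlier sources. Brownian motion enters the analysis of OMP in Fletcher and Rangan [7]. Our stopping rules are tests of power one, as studied by Robbins [11]. The lower bound combines Le Cam's contiguity arguments with the cavity idea of removing a few variables. The matching search adapts the successive decoder of Joseph and Barron [12], and is analysed by Gaussian conditioning as in [13]. Its thresholds come from a comparison argument familiar from killed Brownian particle systems [14].

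### 1.3. Outline and Contributions

Section 2.1 defines a number $\omega_\mu(\rho)$ by an optimal stopping problem. Our main result, Theorems 1 and 2, is that
$$\omega_\mu(\rho)\,(N-K)$$
is the sharp threshold for the number of false atoms that a correlation search must disclose in order to find the support. This holds at every fixed $(\lambda,\rho)$.

The main difficulty is that the true atoms are coupled through $y$, while the probes are numerous and arbitrarily adaptive. Section 2.4 shows that all the search has learned about an atom it has not yet approached reduces to one Gaussian observation. The precision of that observation is $M$ divided by the remaining energy, whatever the strategy.

Section 2.7 applies the lower bound to A\*OMP. Section 3 gives explicit bounds on $\omega_\mu$ and treats the Mul cost model.

## 2. Theoretical Analysis

### 2.1. An Optimal Stopping Problem

Under $\mathbb Q_a$, let $Y_\tau=a\tau+W_\tau$, where $W$ is a standard Brownian motion. A *rule* is a possibly randomized stopping time $\sigma\in[0,\infty]$ of the process $|Y|$. It is *feasible for* $\rho>0$ if
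$$\int a^2\,\mathbb Q_a(\sigma>\tau)\,\mu(da)\le\frac1{\rho\tau}\qquad\text{for all }\tau>0. \tag{1}$$
Define
$$\omega_\mu(\rho)=\inf\{\mathbb Q_0(\sigma<\infty):\ \sigma\text{ is feasible for }\rho\}. \tag{2}$$
Stopping corresponds to disclosing an atom. The objective counts false atoms, while (1) says that precision $\tau$ is available only after the remaining energy has fallen to $M/\tau$.

Mixing two rules shows that $\omega_\mu$ is convex in $1/\rho$, and hence continuous. By Girsanov's formula and symmetry,
$$\mathbb Q_a(\sigma>\tau)=\mathbb E_{\mathbb Q_0}\big[\cosh(aY_\tau)\,e^{-a^2\tau/2};\ \sigma>\tau\big]. \tag{3}$$

### 2.2. Preliminaries

We use three known results. Throughout, $g$ is an independent $\mathcal N(0,\mathrm I_M)$ vector, and $\mathbb E_g$ averages over $g$ alone.

**Lemma 1 (Nazarov's inequality [15]).** *For unit vectors $u_1,\dots,u_p$, real numbers $b_j$ and $\Delta>0$,*
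$$\mathbb P(\langle g,u_j\rangle\le b_j+\Delta\ \ \forall j)-\mathbb P(\langle g,u_j\rangle\le b_j\ \ \forall j)\le\Delta\,(\sqrt{2\ln p}+2).$$

**Lemma 2 (Brascamp and Lieb [16]).** *If a probability measure has a log-concave density with respect to a standard Gaussian measure on an affine space, then $\operatorname{Var}f\le\mathbb E\|\nabla f\|^2$ for smooth $f$.*

**Lemma 3 ([5, 17]).** *If $\Phi/\sqrt M$ has restricted isometry constant $\delta_{31k}<1/3$, then OMP recovers every $k$-sparse signal within $30k$ iterations. There is $c_\lambda>0$ such that, with high probability, this condition holds for all $k\le c_\lambda N$.*

### 2.3. Hidden Atoms

Fix a correlation search and view it in continuous time. During a probe, the level decreases continuously from $+\infty$ until it reaches $b$ or meets an undisclosed atom. After the search halts, we append a final sweep in a fixed direction, whose level decreases to zero without stopping. Counting this sweep, there are at most $Q=\exp(K^{1/10})+1$ probes.

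At time $t$, let $(u_j,b_j)$ be the directions used and the levels reached. The atoms not yet met are those in
$$C_t=\{z:\ |\langle z,u_j\rangle|<b_j\text{ for all }j\}.$$
We smooth the boundary of this set. Put $\eta=K^{-1/5}$ and $\Gamma=4\ln K$, and define
$$U_t(z)=\Gamma\sum_j\sum_{\pm}\exp\frac{\pm\langle z,u_j\rangle-b_j}{\eta},\qquad s_t(z)=e^{-U_t(z)}\,\mathbf 1\{U_t(z)<\Gamma\}.$$
The function $U_t$ is even and convex in $z$, and continuous and nondecreasing in $t$. Moreover, $U_t(z)<\Gamma$ implies $z\in C_t$.

Give each true atom an independent standard exponential variable $\zeta_i$. These variables do not affect the search. A true atom is *hidden* at time $t$ if
$$U_t(\phi_i)<\min(\zeta_i,\Gamma), \tag{4}$$
and has *exited* otherwise. Hidden atoms are undisclosed.

**Lemma 4.** *Let $F_t$ be the number of false atoms outside $C_t$. Then, in probability,*
$$\sup_t\Big|\mathbb E_g\,s_t(g)-1+\frac{F_t}{N-K}\Big|\to0 .$$

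*Proof.* Let $p_t$ be the Gaussian measure of the complement of $C_t$. It increases continuously from 0 to 1. Condition on the true atoms, their coefficients and the private randomness. Given the false atoms met so far, the remaining ones are independent Gaussian vectors conditioned to lie in $C_t$. Until the next one is met, the sweep follows a determined course. Along that course, each would be met at a value of $p$ uniform on $[p_t,1]$.

The successive values of $p$ at which false atoms are met are therefore distributed as the order statistics of $N-K$ independent uniform variables. The Glivenko–Cantelli theorem gives $\sup_t|p_t-F_t/(N-K)|\to0$.

Clearly $\mathbb E_gs_t(g)\le1-p_t$. Put $\Delta=\eta\ln(2Q\Gamma K)$. If $|\langle z,u_j\rangle|\le b_j-\Delta$ for all $j$, then $U_t(z)\le1/K$. Hence Lemma 1 gives
$$\mathbb E_gs_t(g)\ge1-p_t-K^{-1}-\Delta\big(\sqrt{2\ln(2Q)}+2\big)=1-p_t-O(K^{-1/20}).\qquad\square$$

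For $\tau>1/(\rho\mu_2)$, let $t(\tau)$ be the first time at which the exited atoms have energy at least
$$K\Big(\mu_2-\frac1{\rho\tau}\Big). \tag{5}$$
If this never happens, let $t(\tau)$ be the end of the final sweep. Write $R$ for the hidden set at this time, $E$ for its energy, and $U,s$ for $U_{t(\tau)},s_{t(\tau)}$.

With high probability, all $\zeta_i\le\Gamma/2$. On this event, atoms almost surely exit one at a time, because the $\zeta_i$ are independent and have continuous laws. Also $\|x\|^2/K\to\mu_2$ and $\max_i x_i^2/K\to0$. Consequently,
$$E/K\to1/(\rho\tau),\qquad M/E\to\tau\qquad\text{in probability.} \tag{6}$$

The *record at $\tau$* consists of $y$, the private randomness, the false columns, all coefficients, the set $R$, and the pairs $(\phi_i,\zeta_i)$ of the exited atoms. It determines the run up to $t(\tau)$, since no probe has met a hidden atom. In particular, it determines all earlier records.

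Monotonicity of $U_t$ gives the following *replay principle*. If the pairs $(\phi_i,\zeta_i)$, $i\in R$, are changed in a way that preserves $y$ and the inequalities (4) at time $t(\tau)$, then the run up to that time and the record are unchanged.

Thus, given the record, the hidden columns have density proportional to
$$\prod_{i\in R}e^{-\|\phi_i\|^2/2}\,s(\phi_i) \tag{7}$$
on the affine space where $\sum_{i\in R}x_i\phi_i$ takes its recorded value. Define
$$\hat\theta=\frac1E\sum_{i\in R}x_i\big(\phi_i+\nabla U(\phi_i)\big),\qquad \theta=\mathbb E[\hat\theta\mid\text{record}],$$
with both vectors zero if $R$ is empty.

At a hidden column, $\nabla^2U$ is positive semidefinite with trace $U/\eta^2<\Gamma/\eta^2$. Since $s$ is log-concave and $\sum_{i\in R}x_i\phi_i$ is fixed, Lemma 2 applied to each coordinate yields
$$\mathbb E\big[\|\hat\theta-\theta\|^2\mid\text{record}\big]\le\frac{\Gamma^2}{\eta^4E}\to0\quad\text{in probability.} \tag{8}$$

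### 2.4. What the Search Knows About a Hidden Atom

We run the same search on slightly different instances. Fix $n\in\mathbb Z$ and $\mathbf a=(a_1,\dots,a_d)\in\mathbb R^d$. Take $K+n$ true atoms, $N-K$ false atoms, and $d$ further independent standard Gaussian *test vectors* $\psi_j$. Give the search
$$y=\sum_ix_i\phi_i+\sum_ja_j\psi_j .$$
Probes ignore the test vectors, and the threshold (5) is unchanged.

Write $\mathbb E_{n,\mathbf a}$ for expectation in this model, and $\mathbb E_n$ when $\mathbf a=0$. Relation (6) holds in all these models. Relations (7) and (8) hold when $\mathbf a=0$, and we use that case to define $\theta$ as a function of the record.

**Lemma 5.** *Fix $n$, $\mathbf a$ and $\tau>1/(\rho\mu_2)$. In the model with zero test coefficients, $\|\theta\|^2\to\tau$ in probability. Moreover, uniformly over measurable $f$ with $|f|\le1$,*
$$\mathbb E_{n,\mathbf a}\,f(\text{record},\psi_1,\dots,\psi_d)=\mathbb E_n\,f(\text{record},a_1\theta+g_1,\dots,a_d\theta+g_d)+o(1), \tag{9}$$
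*where the $g_j$ are independent standard Gaussian vectors.*

*Proof.* For fixed $n$, all the models live on one probability space, and differ only in the formula for $y$.

*Step 1: moving the hidden atoms.* Let $t^*$ be the earlier of $t(\tau)$ and the start of the first probe whose direction satisfies $|\langle\psi_j,u\rangle|>K^{1/10}$ for some $j$. In Steps 1 and 2, the symbols $R,E,U,\hat\theta$ refer to time $t^*$. The replay principle holds there too, with the test vectors kept fixed.

Let $G_{\mathbf a}$ be the event that, in the run with coefficients $\mathbf a$,
$$\max_i\zeta_i\le\Gamma/2,\qquad E\ge K/(2\rho\tau),\qquad \max_j\|\psi_j\|^2\le2M .$$
It has high probability. For another fixed vector $\mathbf a'$, put $h=\sum_j(a'_j-a_j)\psi_j$. Define a map $\Theta_{\mathbf a\to\mathbf a'}$ on $G_{\mathbf a}$ by
$$\phi_i'=\phi_i-\frac{x_i}Eh,\qquad \zeta_i'=\zeta_i+U(\phi_i')-U(\phi_i)\qquad(i\in R),$$
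leaving all other variables unchanged.

Each exponent in $U(\phi_i)$ changes by at most $\epsilon_i=C|x_i|K^{1/10}/(\eta E)$, where $C=\|\mathbf a'-\mathbf a\|_1$. We have $\sum_{i\in R}\epsilon_i^2=O(K^{-2/5})$. As $U(\phi_i)<\Gamma/2$, it follows for large $K$ that $U(\phi_i')<\Gamma$ and
$$\Big|U(\phi_i')-U(\phi_i)+\frac{x_i}E\langle\nabla U(\phi_i),h\rangle\Big|\le\Gamma\epsilon_i^2. \tag{10}$$
The map therefore preserves (4). It also preserves $y$ when $\mathbf a$ is replaced by $\mathbf a'$. By the replay principle, the two runs agree up to $t^*$. In particular, $R$, $E$ and $U$ are preserved, so the map is injective and is undone by the opposite shift.

For fixed $R$, the map translates the hidden columns by amounts depending only on the other variables. It then translates the hidden $\zeta_i$ by amounts that do not depend on those $\zeta_i$. Hence it preserves Lebesgue measure, and
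$$\mathbb P(\Theta_{\mathbf a\to\mathbf a'}D)=\mathbb E[\mathbf 1_D\,\Lambda_{\mathbf a\to\mathbf a'}]\qquad(D\subset G_{\mathbf a}), \tag{11}$$
where $\Lambda$ is the ratio of the product densities at the new and old points. By (10), uniformly on $G_{\mathbf a}$,
$$\ln\Lambda_{\mathbf a\to\mathbf a'}=\langle h,\hat\theta\rangle-\frac{\|h\|^2}{2E}+o(1). \tag{12}$$

*Step 2: the map loses no probability.* By (12), the product $\Lambda_{\mathbf a\to0}\Lambda_{\mathbf a\to2\mathbf a}$ is at least a constant $c_0>0$ on $G_{\mathbf a}$. The Cauchy–Schwarz inequality and (11) give
$$c_0\,\mathbb P(D)^2\le\mathbb P(\Theta_{\mathbf a\to0}D)\,\mathbb P(\Theta_{\mathbf a\to2\mathbf a}D)\le\mathbb P(\Theta_{\mathbf a\to0}D).$$
Let $G\subset G_0$ be any event of high probability. Take $D$ to be the set of points of $G_{\mathbf a}$ that $\Theta_{\mathbf a\to0}$ maps outside $G$. Then $\mathbb P(D)\to0$, and all other points of $G_{\mathbf a}$ belong to $\Theta_{0\to\mathbf a}G$. Thus
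$$\mathbb E[\mathbf 1_G\,\Lambda_{0\to\mathbf a}]=\mathbb P(\Theta_{0\to\mathbf a}G)\to1. \tag{13}$$

*Step 3: identifying the density.* In the run with zero coefficients, the test vectors are independent of the run and of $\hat\theta$ at time $t(\tau)$. Hence
$$\mathbb P(t^*<t(\tau))\le2dQ\,e^{-K^{1/5}/2}\to0,$$
and we require $t^*=t(\tau)$ on $G$. Put $h=\sum_ja_j\psi_j$. By (6), (8) and (12), we can shrink $G$, keeping its probability high, so that on $G$
$$\Lambda_{0\to\mathbf a}=(1+o(1))\exp\big(\langle h,\theta\rangle-\|\mathbf a\|^2\tau/2\big) \tag{14}$$
uniformly.

Let $V\in[0,\infty]$ be a subsequential limit in law of $\|\theta\|^2$. Take $d=1$. Equations (13), (14) and Fatou's lemma give
$$\mathbb E\,e^{a^2(V-\tau)/2}\le1\qquad\text{for every }a\ne0.$$
Letting $a\to\infty$ shows that $V\le\tau$ almost surely. We may therefore also require $\|\theta\|^2\le\tau+1$ on $G$. The variables in (14) are then uniformly integrable on $G$, so (13) turns the last inequality into an equality. Hence $V=\tau$.

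Shrinking $G$ once more, we can replace $\tau$ by $\|\theta\|^2$ in (14). The resulting exponential is exactly the density of $(a_j\theta+g_j)_j$ with respect to $(g_j)_j$. It has mean one, so by (13) its integral outside $G$ tends to zero. The map $\Theta_{0\to\mathbf a}$ preserves the record and the test vectors. Thus (11) and (13) give (9). $\square$

Lemma 5 suggests that an atom with coefficient $a$ remains hidden with probability
$$q(a)=\mathbb E_g\,s(a\theta+g).$$
The next lemma confirms this for the individual run. It also shows that the search cannot anticipate later changes of $\theta$.

**Lemma 6.** *In the original model, the following limits hold in probability.*

*(a) For every bounded measurable $f$,*
$$\frac1K\sum_{i\in R}f(x_i)-\int f(a)\,q(a)\,\mu(da)\to0 .$$

*(b) Let $\tau'>\tau$, let $\theta'$ be the vector associated with $\tau'$, and put $q^+(a)=\mathbb E_g\,s_{t(\tau)}(a\theta'+g)$. Then $q^+(a)-q(a)\to0$ for every $a$.*

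*Proof.* (a) In the model with $K+n$ true atoms, put
$$H=\frac1{K+n}\sum_{i\in R}f(x_i),\qquad \bar q=\int fq\,d\mu .$$
A true atom that stays hidden affects the run only through $y$, and contributes nothing to the exited energy. It therefore acts exactly like a test vector. More precisely, atom 1 is hidden at $t(\tau)$ if and only if (4) holds for it at $t(\tau)$ in the run that treats it as a test vector with coefficient $x_1$. Averaging this event over $\zeta_1$ gives the factor $s(\phi_1)$.

Define
$$c_n=\iint f(a)f(a')\,\mathbb E_{n,(a,a')}[s(\psi_1)s(\psi_2)]\,\mu(da)\,\mu(da').$$
Lemma 5 and dominated convergence give $\mathbb E_n\bar q^{\,2}=c_n+o(1)$. By exchangeability, turning two true atoms into test vectors gives $\mathbb E_nH^2=c_{n-2}+o(1)$. Applying Lemma 5 and then turning one true atom into a test vector gives
$$\mathbb E_n[H\bar q]=\int f(a')\,\mathbb E_{n,a'}[H\,s(\psi_1)]\,\mu(da')+o(1)=c_{n-1}+o(1).$$
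Consequently,
$$0\le\mathbb E_n(H-\bar q)^2=c_{n-2}-2c_{n-1}+c_n+o(1).$$
Every subsequence of problem sizes has a further subsequence along which $c_n$ converges for all $n\in\mathbb Z$. The limit is a bounded convex sequence on $\mathbb Z$, so it is constant. Taking $n=0$ proves (a).

(b) Write $s=s_{t(\tau)}$. Both $s$ and $q$ are functions of the record at $\tau$, and hence of the record at $\tau'$. Apply (9) at both times to $s(\psi_1)s(\psi_2)$, with coefficients $(a,a)$. This gives $\mathbb E\,q^+(a)^2=\mathbb E\,q(a)^2+o(1)$. Doing the same for $q(a)s(\psi_1)$ gives $\mathbb E[q(a)q^+(a)]=\mathbb E\,q(a)^2+o(1)$. Hence $\mathbb E(q^+(a)-q(a))^2\to0$. $\square$

### 2.5. A Necessary Condition for Recovery

**Theorem 1.** *Let $0\le w<\omega_\mu(\rho)$. There is $c>0$, independent of the search, with the following property. For every correlation search, the probability that it discloses at most $w(N-K)$ false atoms and leaves undisclosed energy less than $cK$ tends to zero.*

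*Proof.* Choose $\epsilon>0$ with $w<\omega_\mu(\rho/(1+\epsilon))$, and put $\tau_k=(1+\epsilon)^k/(\rho\mu_2)$ for $k\ge1$. Let $s_k,\theta_k,q_k$ be the objects associated with $\tau_k$, and define $q_k^+$ using $\theta_{k+1}$. Introduce the symmetric measures
$$\pi_k(dv)=\mathbb E_g[s_k(g);\ \langle g,\theta_k\rangle\in dv],\qquad \pi_k^+(dv)=\mathbb E_g[s_k(g);\ \langle g,\theta_{k+1}\rangle\in dv],$$
and let $\pi_0^+=\mathcal N(0,\|\theta_1\|^2)$. Since $s_{k+1}\le s_k\le1$,
$$\pi_{k+1}\le\pi_k^+\le\mathcal N(0,\|\theta_{k+1}\|^2). \tag{15}$$
Furthermore,
$$q_k(a)=\int e^{av-a^2\|\theta_k\|^2/2}\,\pi_k(dv),\qquad q_k^+(a)=\int e^{av-a^2\|\theta_{k+1}\|^2/2}\,\pi_k^+(dv). \tag{16}$$

Suppose that the conclusion fails for $c=1/(2\rho\tau_J)$, for every $J$. For each $J$, the event in the theorem then has probability bounded away from zero for some search, along a subsequence. On that event, (6) shows that $t(\tau_J)$ is no later than the halting time, except with vanishing probability.

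Enumerate the rationals. By Lemmas 4–6 and (6), we can select a problem size and an outcome for which the following hold for all $k\le J$, up to an error $1/J$:

1. $\|\theta_k\|^2=\tau_k$;
2. $q_k(0)\ge1-w$;
3. $q_k^+(a)=q_k(a)$ for the first $J$ rationals $a$;
4. $\int\min(a^2,J)\,q_k(a)\,\mu(da)\le1/(\rho\tau_k)$.

Let $J\to\infty$ along a subsequence on which all the selected measures converge weakly, and keep the same notation for the limits. The Gaussian domination in (15) gives both tightness and convergence of the transforms (16). Properties 1–3 now hold exactly. Fatou's lemma turns property 4 into
$$\int a^2q_k(a)\,\mu(da)\le\frac1{\rho\tau_k}. \tag{17}$$
Property 3 and uniqueness of Laplace transforms give
$$\pi_k^+=\pi_k*\mathcal N(0,\tau_{k+1}-\tau_k).$$

Define a rule $\sigma$ that can stop only at the times $\tau_k$. If it has not stopped before $\tau_k$, it continues with probability $(d\pi_k/d\pi_{k-1}^+)(Y_{\tau_k})$. This density can be chosen even, and is at most one by (15).

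By induction, $\pi_k$ is the $\mathbb Q_0$-law of $Y_{\tau_k}$ on $\{\sigma>\tau_k\}$. Thus $\mathbb Q_a(\sigma>\tau_k)=q_k(a)$. By (17), and since $\tau_{k+1}=(1+\epsilon)\tau_k$ and $\rho\mu_2\tau_1=1+\epsilon$, the rule is feasible for $\rho/(1+\epsilon)$. Property 2 gives $\mathbb Q_0(\sigma<\infty)\le w$, contradicting the choice of $\epsilon$. $\square$

### 2.6. On the Sharpness of the Bound

**Theorem 2.** *If $w>\omega_\mu(\rho)$, there is a correlation search with $O(N)$ probes that, with high probability, discloses every true atom and at most $w(N-K)$ false atoms.*

*Proof.* We may assume $w<1$. By continuity, there are $\rho'>\rho$ and a rule $\sigma$, feasible for $\rho'$, with $\mathbb Q_0(\sigma<\infty)<w$.

*Step 1: thresholds.* Put $e_0=\mu_2$ and $\tau_0=0$. Recursively define
$$\tau_k=\frac1{\rho e_{k-1}},\qquad A_k=\{|Y_{\tau_j}|<b_j\text{ for }1\le j\le k\},\qquad e_k=\int a^2\,\mathbb Q_a(A_k)\,\mu(da),$$
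choosing $b_k\in(0,\infty]$ so that $\mathbb Q_0(A_k)=\mathbb Q_0(\sigma>\tau_k)$.

We claim that, under $\mathbb Q_0$, the law of $|Y_{\tau_k}|$ on $A_k$ is stochastically no larger than its law on $\{\sigma>\tau_k\}$. This follows by induction. The transition kernel of reflected Brownian motion preserves stochastic order. Among all ways of removing a prescribed mass from a measure, removing the largest values leaves the stochastically smallest remainder.

The integrand in (3) increases with $|Y_\tau|$. Hence
$$0<e_k\le\frac1{\rho'\tau_k}=\frac\rho{\rho'}\,e_{k-1}.$$
In particular, $\tau_{k+1}>\tau_k$, so the recursion continues, and $e_k\to0$.

*Step 2: the search.* Let $x^k$ be the restriction of $x$ to the atoms undisclosed before stage $k$. The search knows $\Phi x^k$, because it can subtract the disclosed contributions from $y$. Let $v_1,\dots,v_k$ be the Gram–Schmidt orthonormalization of $\Phi x^1,\dots,\Phi x^k$, and put
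$$z_k=\sum_{j\le k}\sqrt{\tau_j-\tau_{j-1}}\;v_j .$$
Stage $k$ repeats a probe in direction $z_k$ to disclose all remaining atoms with $|\langle\phi_i,z_k\rangle|\ge b_k$.

Put $E_k=\|x^k\|^2$. We prove by induction that $E_k/K\to e_{k-1}$ in probability. Let $d_1,\dots,d_k$ be the Gram–Schmidt orthonormalization of $x^1,\dots,x^k$. The supports are nested, so $d_j$ is proportional to $x^j-(E_j/E_{j-1})x^{j-1}$ for $j\ge2$. Thus, for $i$ undisclosed before stage $k$ and $j\le k$,
$$d_{j,i}=x_i\sqrt{1/E_j-1/E_{j-1}},\qquad\text{with }1/E_0=0. \tag{18}$$

Condition on $x$ and on $\Phi d_j,\Phi^{\mathsf T}v_j$ for $j<k$. These data determine $d_k$, and the block of $\Phi$ orthogonal to all these $v_j$ and $d_j$ is still standard Gaussian. Reveal $\Phi d_k$, which determines $v_k$, and then $\Phi^{\mathsf T}v_k$. Since $v_k\perp\Phi d_j$ for $j<k$, we can write
$$\Phi^{\mathsf T}v_k=\chi_kd_k+\xi_k-\sum_{j\le k}\langle\xi_k,d_j\rangle d_j .$$
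Here $\chi_k^2$ is chi-squared with $M-k+1$ degrees of freedom, and $\xi_k\sim\mathcal N(0,\mathrm I_N)$ is independent of the past.

Each $\langle\xi_k,d_j\rangle$ is bounded in probability. By (18) and the induction hypothesis, every atom undisclosed before stage $k$ therefore satisfies
$$\langle\phi_i,z_k\rangle=(\tau_k+o(1))\,x_i+\sum_{j\le k}\sqrt{\tau_j-\tau_{j-1}}\;\xi_{j,i}.$$
The $o(1)$ term tends to zero in probability and is common to all $i$. Without it, these are independent copies of $Y_{\tau_k}$ with drifts $x_i$. The law of large numbers gives $E_{k+1}/K\to e_k$, completing the induction. It also shows that the undisclosed fractions of false and true atoms tend to
$$\mathbb Q_0(A_k)\ge\mathbb Q_0(\sigma=\infty)>1-w\qquad\text{and}\qquad\int\mathbb Q_a(A_k)\,\mu(da),$$
respectively.

*Step 3: completion.* The second fraction tends to zero with $k$, because $e_k\to0$ and $\mu(\{0\})=0$. Given $\epsilon>0$, a fixed number of stages therefore leaves at most $\epsilon K$ true atoms with high probability. Run OMP on their contribution to $y$. For small $\epsilon$, Lemma 3 shows that this finds them all with at most $30\epsilon K$ further disclosures. Taking $\epsilon$ small enough keeps the false fraction below $w$. $\square$

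### 2.7. A Note on Pruning

Tree size pruning makes the limit on the number of probes automatic.

**Lemma 7.** *If all paths expanded in a stretch of consecutive A\*OMP iterations have lengths in $\{l,\dots,l+D\}$, the stretch has at most $(D+2)^P$ iterations.*

*Proof.* List the numbers of stored paths of lengths $l,\dots,l+D$. An iteration removes one of these paths and adds only longer ones, so the list strictly decreases in lexicographic order. There are at most $(D+2)^P$ lists with sum at most $P$. $\square$

In particular, A\*OMP makes at most $K_{\max}^P$ iterations. For large $K$, it is therefore a correlation search whenever $P\le K^{1/11}$, for all $I$ and $B$. Theorem 1 now gives the following.

**Corollary 1.** *Let $P\le K^{1/11}$. Let the cost model and pruning rule depend arbitrarily on $y$, the examined atoms and their true coefficients. If*
$$\beta<\lambda\rho+(1-\lambda\rho)\,\omega_\mu(\rho), \tag{19}$$
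*then the probability that A\*OMP recovers $x$ while examining at most $\beta N$ atoms tends to zero. In particular, so does the probability of recovery within $(\beta N-I)/B$ iterations.*

The corollary covers both termination criteria of [1], the Mul and AMul costs, and costs adapted to $\mu$. It also covers the optimal and potentially-optimal pruning assumed there, since these require only knowing which stored atoms are true. By Theorem 2, the right side of (19) cannot be increased for correlation searches as a class.

## 3. Explicit Bounds

### 3.1. Dependence on the Coefficient Distribution

Let $X\sim\mu$ and $Z\sim\mathcal N(0,1)$ be independent.

**Proposition 1.** *Suppose that $z,\tau>0$ satisfy*
$$\rho\tau\,\mathbb E\big[X^2;\ |X\sqrt\tau+Z|\le z\big]>1. \tag{20}$$
*Then the conclusion of Theorem 1 holds with $w=\mathbb P(|Z|>z)$ and $c=1/(2\rho\tau)$. Moreover, $\omega_\mu(\rho)\ge\mathbb P(|Z|>z)$.*

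*Proof.* Condition (20) implies $\tau>1/(\rho\mu_2)$. On the event in Theorem 1, relation (6) and Lemma 4 give $q(0)\ge\mathbb P(|Z|\le z)-o(1)$, except with vanishing probability. Since $s$ is even,
$$q(a)=e^{-a^2\|\theta\|^2/2}\,\mathbb E_g\big[s(g)\cosh(a\langle g,\theta\rangle)\big].$$
Among functions $0\le s\le1$ with given mean, this is minimized by the indicator of a centred slab normal to $\theta$. Hence $q(a)\ge\mathbb P(|a\sqrt\tau+Z|\le z)-o(1)$. For $f(a)=\min(a^2,L)$ with $L$ large, Lemma 6(a), (6) and (20) show that this has vanishing probability. The last assertion follows from Theorem 2. $\square$

For example, take CARS signals, $\rho=1/2$, $z=2$ and $\sqrt\tau=2.1$. The left side of (20) exceeds $1.01$, so a successful search must examine more than $4.5\%$ of all false atoms.

For small $\rho$, the threshold is governed by
$$\gamma_\mu=\sup_{v>0}v^{-2}\,\mathbb E[X^2;\ |X|\le v].$$
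This equals $1$ for CARS signals and $1/3$ for uniform signals. It is approximately $0.214$ for Gaussian signals.

**Proposition 2.** *As $\rho\to0$, we have $\ln(1/\omega_\mu(\rho))\le(1+o(1))/(2\gamma_\mu\rho)$. The two sides are asymptotically equal if $\mu([-v,v])=O(v)$, as holds for the three ensembles.*

*Proof.* Fix $\epsilon\in(0,1)$. Choose $v$ with $\kappa=\mathbb E[X^2;|X|\le v]\ge\gamma_\mu v^2/(1+\epsilon)$, and $C$ with $\mathbb P(|Z|\le C)>1/(1+\epsilon)$. Then (20) holds for
$$\tau=\frac{1+\epsilon}{\rho\kappa},\qquad z=\frac{1+\epsilon}{\sqrt{\gamma_\mu\rho}}+C. \tag{21}$$
This proves the inequality.

For the converse, put $z^2=(1-\epsilon)/(\gamma_\mu\rho)$. Following Robbins [11], stop when the $\mathbb Q_0$-martingale
$$(1+\tau)^{-1/2}\exp\frac{Y_\tau^2}{2(1+\tau)}$$
reaches $e^{z^2/2}$. The maximal inequality gives $\mathbb Q_0(\sigma<\infty)\le e^{-z^2/2}$.

Put $z_\tau^2=(1+1/\tau)(z^2+\ln(1+\tau))$. Under $\mathbb Q_a$, the event $\sigma>\tau$ implies $|a|\sqrt\tau\le z_\tau+|W_\tau|/\sqrt\tau$. Constraint (1) is automatic for $\tau\le1/(\rho\mu_2)$. For $1/(\rho\mu_2)<\tau\le e^z$, its left side multiplied by $\rho\tau$ is at most
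$$\rho\gamma_\mu(z_\tau+1)^2=1-\epsilon+o(1).$$
For $\tau>e^z$, the bound $\mathbb E[X^2;|X|\le v]=O(v^3)$ makes the same product $O(\rho\,\tau^{-1/2}\ln^3\tau)$. The rule is therefore feasible for small $\rho$. $\square$

### 3.2. Phase Transition of the Multiplicative Cost Model

For the Mul cost, no limit on the number of examined atoms needs to be assumed.

**Corollary 2.** *Fix $I,B,P,\alpha$, and numbers $\epsilon_0>0$ and $\nu\in(0,1)$. Let $K_{\max}\le(1-\nu)M$. For all sufficiently small $\lambda$ and all*
$$\rho\ge\frac{1+\epsilon_0}{2\gamma_\mu\ln(1/\lambda)},$$
*the probability that Mul-A\*OMP recovers $x$ tends to zero.*

*Proof.* Apply Proposition 1 with (21) and a small $\epsilon$. This gives $c,\epsilon_1>0$, independent of $\lambda$ and $\rho$, with the following property for small $\lambda$. A search that examines at most $\lambda^{-\epsilon_1}M$ atoms leaves energy at least $cK$ undisclosed with high probability.

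For a fixed index set $S$ with $|S|\le K_{\max}$, the squared norm of its residue has the law of $\|x_{S^c}\|^2\chi^2_{M-|S|}$, given $x$. There are at most $(eN/M)^M$ such sets, and $\mathbb P(\chi_d^2\le\delta d)\le(e\delta)^{d/2}$ for $\delta<1$. Take $\delta=e^{-1}(\lambda/3)^{2/\nu}$. A union bound shows that, with high probability, every such residue satisfies
$$\|r\|^2\ge\delta\nu M\|x_{S^c}\|^2 .$$
Also $\|y\|^2\le2\mu_2MK$ with high probability. Thus, while the undisclosed energy is at least $cK$, every stored path has $0\le\ln(\|y\|/\|r\|)=O(\ln(1/\lambda))$.

The path of least Mul cost is then at most $D=O(\ln(1/\lambda))$ atoms longer than the shortest stored path. The shortest stored length never decreases. Applying Lemma 7 for each value of that length bounds the number of these iterations by $M(D+2)^P$.

Truncate the algorithm after $M(D+2)^P+1$ iterations. For small $\lambda$, it examines fewer than $\lambda^{-\epsilon_1}M$ atoms, so it leaves energy at least $cK$ with high probability. By the iteration bound, it must then have ended before the truncation, without finding the support. $\square$

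The choice $K_{\max}=(1+\lambda)M/2$ used in [1] is covered. The phase transition of basis pursuit is asymptotic to $1/(2\ln(1/\lambda))$ [18]. To leading order as $\lambda\to0$, Mul-A\*OMP with fixed parameters therefore cannot exceed it for CARS signals. It can exceed it by at most a factor of $3$ for uniform signals, and about $4.7$ for Gaussian signals.

## 4. Summary

For noise-free Gaussian measurements in the proportional regime, we have shown that $\omega_\mu(\rho)$ is the exact critical fraction of false atoms for correlation searches with coefficient side information. This gives the lower bound (19) on the work of A\*OMP, for every cost model and pruning rule based on the examined atoms.

The results are asymptotic, and make no prediction for the simulations of [1] at $N=250$. We have not shown that A\*OMP itself attains the threshold, since the search in Theorem 2 uses true coefficients and directions other than path residues. For the AMul cost, Corollary 1 bounds the work needed, but we have not proved the iteration bound that an analogue of Corollary 2 would require. The exact threshold without side information also remains open.

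## References

[1] N. B. Karahanoglu, H. Erdogan, Improving A\*OMP: theoretical and empirical analyses with a novel dynamic cost model, Signal Process. 118 (2016) 62–74. arXiv:1307.1770.

[2] N. B. Karahanoglu, H. Erdogan, A\* orthogonal matching pursuit: best-first search for compressed sensing signal recovery, Digit. Signal Process. 22 (2012) 555–568.

[3] S. Kwon, J. Wang, B. Shim, Multipath matching pursuit, IEEE Trans. Inf. Theory 60 (2014). arXiv:1308.4791.

[4] H. Li, J. Wang, X. Yuan, On the fundamental limit of multipath matching pursuit, IEEE J. Sel. Top. Signal Process. 12 (2018).

[5] T. Zhang, Sparse recovery with orthogonal matching pursuit under RIP, IEEE Trans. Inf. Theory 57 (2011). arXiv:1005.2249.

[6] J. Wang, B. Shim, Exact recovery of sparse signals using orthogonal matching pursuit: how many iterations do we need?, IEEE Trans. Signal Process. 64 (2016). arXiv:1211.4293.

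[7] A. K. Fletcher, S. Rangan, Orthogonal matching pursuit: a Brownian motion analysis, IEEE Trans. Signal Process. 60 (2012). arXiv:1105.5853.

[8] J. D. Blanchard, C. Cartis, J. Tanner, A. Thompson, Phase transitions for greedy sparse approximation algorithms, Appl. Comput. Harmon. Anal. 30 (2011). arXiv:1004.1821.

[9] M. Celentano, A. Montanari, Y. Wu, The estimation error of general first order methods, Proc. Conference on Learning Theory, 2020.

[10] A. Hashemi, H. Vikalo, G. de Veciana, Performance-complexity tradeoffs in greedy weak submodular maximization with random sampling, arXiv:1907.09064.

[11] H. Robbins, Statistical methods related to the law of the iterated logarithm, Ann. Math. Statist. 41 (1970).

[12] A. Joseph, A. R. Barron, Fast sparse superposition codes have near exponential error probability for $R<C$, IEEE Trans. Inf. Theory 60 (2014).

[13] M. Bayati, A. Montanari, The dynamics of message passing on dense graphs, with applications to compressed sensing, IEEE Trans. Inf. Theory 57 (2011).

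[14] A. De Masi, P. A. Ferrari, E. Presutti, N. Soprano-Loto, Hydrodynamics of the $N$-BBM process, in: Stochastic Dynamics Out of Equilibrium, Springer, 2019.

[15] V. Chernozhukov, D. Chetverikov, K. Kato, Detailed proof of Nazarov's inequality, arXiv:1711.10696.

[16] H. J. Brascamp, E. H. Lieb, On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation, J. Funct. Anal. 22 (1976).

[17] E. J. Candès, T. Tao, Decoding by linear programming, IEEE Trans. Inf. Theory 51 (2005).

[18] D. L. Donoho, J. Tanner, Counting faces of randomly projected polytopes when the projection radically lowers dimension, J. Amer. Math. Soc. 22 (2009).
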